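# Adaptive estimation of sparse density matrices in quantum homodyne tomography with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantum homodyne tomography of $d$ modes of light with efficiency $0<\eta<1$, for states that occupy $s$ unknown Fock configurations with fewer than $N$ photons per mode. Thresholding the usual pattern function estimates requires a sample size exponential in both $N$ and $d$. We determine what is really required. For a mixture of a fixed number $s\ge2$ of number states of one mode, the sample size needed for accuracy $\alpha$ in trace norm is exactly of order $N^{2s-7/4}(N+\alpha^{-2})$. For mixtures on any number of modes, $d$ costs at most a factor $\log d$. Apart from this factor, the logarithm of the sample size is equivalent to $2s\log(N/s)$ when $1\ll s\ll N$, and is of order $N\log s/\log N$ when $N\le s\le 2^d$. An off-diagonal entry costs in addition a power of the inverse visibility of its own interference fringes, and such a cost is unavoidable. The upper bounds are attained without knowledge of $s$.

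## 1. Introduction

Noisy quantum homodyne tomography (QHT) is known to be severely ill-posed. This paper asks how much of the ill-posedness remains when the density matrix is sparse. We first recall the physical notions that we need; see [1] for a full account.

### 1.1. Physical background

*Quantum optics.* A state of $d$ modes of light is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R^d)$. Let $\psi_a$, $a\in\mathbb N$, be the orthonormal Hermite functions. A *configuration* $j\in\mathbb N^d$ lists the number of photons in each mode. The vectors $\psi_j=\psi_{j_1}\otimes\dots\otimes\psi_{j_d}$ form the Fock basis, in which $\rho$ has the density matrix $[\rho_{j,k}]$. The *support* of $\rho$ is $\{j:\rho_{j,j}>0\}$. By positivity, $\rho_{j,k}=0$ unless $j$ and $k$ both belong to it.

*Quantum homodyne tomography.* In each mode $m$, a detector measures the quadrature $X_m$ of phase $\Phi_m$. Because photons are lost, the recorded vector is
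$$Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;\xi ,$$
where $\xi$ is an independent standard Gaussian vector and the efficiency $\eta\in(0,1)$ is known. We put $\gamma=(1-\eta)/(4\eta)$. The phases are independent and uniform on $[0,2\pi)$. Phases uniform on $[0,\pi]$ reduce to this case by replacing each $(Y_m,\Phi_m)$ with $(-Y_m,\Phi_m+\pi)$ with probability $1/2$.

### 1.2. Statistical model

We observe $n$ independent copies $(Y_\ell,\Phi_\ell)$ of $(Y,\Phi)$. The conditional density of $Y$ given $\Phi=\phi$ is
$$p_\rho(y|\phi)=\sum_{j,k}\rho_{j,k}\,p_{j,k}(y)\,e^{-i(j-k)\cdot\phi},\qquad p_{j,k}(y)=\prod_{m=1}^d p_{j_m,k_m}(y_m).\tag{1}$$
Here $p_{a,b}$ is the convolution of $\eta^{-1/2}(\psi_a\psi_b)(\cdot/\sqrt\eta)$ with the density of the noise.

We use two classical facts [1]. First, the noise acts as a binomial loss of photons. If $\beta_a$ is the binomial law with parameters $(a,1-\eta)$, then
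$$p_{a,b}=\sum_l\sqrt{\beta_a(l)\beta_b(l)}\;\psi_{a-l}\psi_{b-l}.\tag{2}$$
Second, for $t>0$ and $\delta\in\mathbb N$,
$$\int e^{itx}\psi_{a+\delta}\psi_a\,dx=i^\delta\,\ell_a^\delta(t^2/2),\qquad \ell^\delta_a(u)=\sqrt{\tfrac{a!}{(a+\delta)!}}\,u^{\delta/2}e^{-u/2}L_a^\delta(u).\tag{3}$$
For fixed $\delta$, the Laguerre functions $\ell^\delta_a$ are orthonormal on $(0,\infty)$.

The *visibility* of the entry $(j,k)$ is $v_{j,k}=\int|p_{j,k}|$. It equals $1$ on the diagonal. For $j\ne k$, the laws of one observation under the two states $(\psi_j\pm\psi_k)/\sqrt2$ are at total variation distance $2v_{j,k}/\pi$.

For $N\ge2$ let $J(N)=\{0,\dots,N-1\}^d$. Suppose that $j,k\in J(N)$ differ in $h=h(j,k)$ modes, and let $D=\sum_m(\sqrt{j_m}-\sqrt{k_m})^2$. Lemma 3 below gives
$$(4N^{3/2})^{-h}e^{-8\gamma D}\le v_{j,k}\le e^{-(1-\eta)D/2}\le e^{-4\kappa h},\qquad \kappa:=\frac{1-\eta}{32N}.\tag{4}$$
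Thus $\log(1/v_{j,k})$ measures how macroscopic a superposition of $j$ and $k$ is.

For $w\ge0$, the class $\mathcal R_d(s,N,w)$ consists of the states supported by at most $s$ configurations of $J(N)$ and such that $\rho_{j,k}=0$ whenever $v_{j,k}<e^{-w}$. In particular, $\mathcal R_d(s,N,0)$ is the set of mixtures of $s$ number states. For $0<\alpha\le1/4$, let $n^*_d(s,N,w;\alpha)$ be the least $n$ for which some estimator has error at most $\alpha$ in trace norm, with probability at least $3/4$, for every state of the class.

Throughout, $c$ and $C$ are positive constants depending only on $\eta$. A subscript indicates a further dependence.

### 1.3. Outline of the results

The statistical study of QHT began with [2] for ideal detectors. With noisy data, the Wigner function was estimated in [3, 4] and the density matrix in [5], under decay or smoothness assumptions. Alquier, Meziani and Peyré [6] soft-thresholded the estimator of [5] for $\eta>1/2$. They proved an oracle inequality, and deduced that a number state is estimated at a nearly parametric rate.

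Their thresholds are proportional to the sup-norms of the noisy pattern functions $f^\eta_{a,b}$. The Laplace transform of the Laguerre polynomials gives
$$|f^\eta_{a,a}(0)|=\Big|\int_0^\infty e^{-(1/2-2\gamma)u}L_a(u)\,du\Big|=\frac{2\eta}{(2\eta-1)^{a+1}}.$$
(This grows faster than the bound of [5, Lemma 5] allows; we do not use that bound.) So the threshold for the number state $\psi_a$ exceeds one until $n$ is exponential in $a$. Tensor products of pattern functions add a factor exponential in $d$, even for the vacuum.

These costs arise because a pattern function is unbiased for every state. We construct pattern functions that are unbiased only on a given sparse set, and we show that the set need not be known. The resulting price of sparsity is governed by
$$\Psi(s,N)=\begin{cases}s\log(eN/s),&2\le s\le N,\\ N\log s/\log N,& s\ge N.\end{cases}\tag{5}$$
For every $\eta\in(0,1)$ we prove three results.

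- In an oracle inequality of the form of [6], the threshold of an entry depends only on $\Psi$, on $\log d$ and on the visibility of that entry (Theorem 2.1).
- The sample size needed on $\mathcal R_d(s,N,w)$ is $\alpha^{-2}$ times a quantity polynomially equivalent to $e^{\Psi+w}\log d$ (Theorem 2.2).
- For mixtures of number states, we find the exact power of $N$ for fixed $s$, and the exact leading term of the exponent for $1\ll s\ll N$ (Theorem 2.3).

Two classical problems are close to ours. The first is super-resolution on a grid, where Donoho [7] and Demanet and Nguyen [8] showed that noise is amplified by a power of the super-resolution factor, the sharp exponent being $2s-1$ [8]. We borrow from them the sparsest consistent solution as an estimator, and finite differences as least favourable perturbations; see also [9]. Annihilating unwanted components one at a time is the method of Prony and Turán. In QHT the noise is not white and the kernel is not translation invariant. The information on the photon number lies at the edge of the quadrature density, which produces the quarter powers of $N$.

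The second is noisy population recovery, that is, learning a law on $\{0,1\}^d$ from samples with flipped bits. Without sparsity it needs $\exp(\Theta(d^{1/3}))$ samples [10, 11]. For $s$ atoms, after [12, 13], De, Saks and Tang [14] obtained a polynomial bound, with an exponent polynomial in the condition number of the channel. For bounded $N$ and diagonal states, a polynomial dependence on $s$ is therefore to be expected. Our concern is the dependence on $N$, in which the condition number is exponential, and the off-diagonal entries. The idea of splitting a sparse set along one coordinate, so that rare values are cheap, goes back to [12].

Sparse or low-dimensional quantum states are studied for other measurement schemes in [15, 16, 17].

Section 2 presents the procedure and the results, and Section 3 gives examples. The proofs are in the Appendix.

## 2. Density matrix estimation

The only structural parameter given to the procedure is $N$.

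### 2.1. Pattern functions adapted to a support

Let $S\subset J(N)$ and $j,k\in S$. A bounded real function $F$ is an *$S$-pattern function* for $(j,k)$ if
$$\int F\,p_{j',k'}=\mathbf 1\{k'=k\}\quad\text{for all }j',k'\in S\text{ with }j'-k'=j-k.$$
By (1), every state supported in $S$ then satisfies
$$\mathbb E_\rho\big[F(Y)e^{i(j-k)\cdot\Phi}\big]=\rho_{j,k},\qquad \mathbb E_\rho F(Y)^2\le\|F\|_S^2:=\max_{z\in S}\int F^2p_{z,z}.\tag{6}$$

Only a few modes are needed. Choose at most $|S|-1$ modes on which the elements of $S$ are distinct, add the modes where $j$ and $k$ differ, and call the resulting set $T$. Let $S_T,j_T,k_T$ be the restrictions to $T$.

For each tuple $(T,S_T,j_T,k_T)$, fix an $S_T$-pattern function for $(j_T,k_T)$ whose norm is at most twice the infimum. Proposition 2.1 shows that one exists. Viewed as a function on $\mathbb R^d$, it is an $S$-pattern function for $(j,k)$. We denote it by $F_{S,j,k}$ and its norm by $\sigma_{S,j,k}$.

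### 2.2. Estimation procedure

Fix a tolerance level $\varepsilon\in(0,1)$. For each triple $(S,j,k)$ put
$$u=|S|+h(j,k),\qquad n_u=\Big\lceil 8u^2\log\frac{16dN}{\varepsilon}\Big\rceil,\qquad t_{S,j,k}=4\,\sigma_{S,j,k}\sqrt{n_u/n}.\tag{7}$$
Let $\hat G_{S,j,k}$ be the median of means [18] of the variables $F_{S,j,k}(Y_\ell)e^{i(j-k)\cdot\Phi_\ell}$, computed on $n_u$ blocks, separately for the real and imaginary parts. If $n_u>n$, set $\hat G_{S,j,k}=0$.

A state $\nu$ supported in $J(N)$ is *admissible* if
$$|\nu_{j,k}-\hat G_{S,j,k}|\le t_{S,j,k}\quad\text{whenever }\operatorname{supp}\nu\subset S\subset J(N)\text{ and }j,k\in S.$$
We use two estimators, and neither depends on $s$ or $w$:

- $\hat\rho$ is an admissible state with the smallest support;
- $\check\rho$ is an admissible state lying in a class $\mathcal R_d(s',N,w')$, $s'\ge2$, with $\Psi(s',N)+w'$ as small as possible.

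If no state is admissible, both are the vacuum.

### 2.3. Main results

Everything rests on the following variance bounds.

**Proposition 2.1.** *Let $s\ge2$, $S\subset J(N)$ with $|S|\le s$, and $j,k\in S$.*

*(i) If $d=1$, then for $a\in S$,*
$$\sigma^2_{S,a,a}\le C_s(1+a)^{1/4}\prod_{b\in S\setminus\{a\}}\Big(1+\frac a{(a-b)^2}\Big).$$

*(ii) For every $d$, $\sigma^2_{S,j,j}\le C_sN^{s-3/4}$. If $s\le N$, also $\sigma^2_{S,j,j}\le(N/s)^se^{C(s+\log s\log N)}$.*

*(iii) For every $d$, $\sigma^2_{S,j,k}\le e^{C\Psi(s,N)}\,v_{j,k}^{-5/2}$.*

The proof is in Appendix A. None of the bounds depends on $d$. In (iii), the other entries of $S\times S$ may be arbitrarily less visible than $(j,k)$.

**Theorem 2.1.** *Let $\rho$ be supported by at most $s$ configurations of $J(N)$, where $s\ge2$. For a suitable $C$, put*
$$\tau_{j,k}^2=\frac{e^{C\Psi(s,N)}\log(2d/\varepsilon)}{n\,v_{j,k}^3}.$$
*With probability at least $1-\varepsilon$, we have $|\hat\rho_{j,k}-\rho_{j,k}|\le\tau_{j,k}$ for all $j,k\in J(N)$. On the same event, the matrix $\tilde\rho$ obtained by soft-thresholding $\hat\rho$ at the levels $\tau_{j,k}$ satisfies*
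$$\sum_{j,k}|\tilde\rho_{j,k}-\rho_{j,k}|^2\le\inf_{I\subset J(N)^2}\Big\{4\sum_{(j,k)\in I}\tau_{j,k}^2+\sum_{(j,k)\notin I}|\rho_{j,k}|^2\Big\}.$$
*Conversely, let $j\ne k$ and $\alpha\le1/8$. Estimating $\rho_{j,k}$ within $\alpha$ with probability $3/4$ requires $n\ge1/(256\,\alpha^2v_{j,k})$, even if the support is known to be $\{j,k\}$.*

The proof is in Appendix B. The next result shows that $\Psi$ cannot be improved.

**Theorem 2.2.** *For all $s,N\ge2$, $w\ge0$ and $d\ge\max(\log_2s,\,5w)$,*
$$c\,\frac{e^{c(\Psi(s,N)+w)}+\log d}{\alpha^2}\le n^*_d(s,N,w;\alpha)\le\frac{e^{C(\Psi(s,N)+w)}\log(2d)}{\alpha^2}.$$
*The upper bound holds for every $d$, and is attained by $\check\rho$ simultaneously for all $s$ and $w$.*

The proof is in Appendix C. For mixtures of number states we can be more precise.

**Theorem 2.3.** *Let $2\le s\le N/2$ and $n^*=n^*_d(s,N,0;\alpha)$.*

*(a) For $d=1$,*
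$$c_s\,N^{2s-7/4}(N+\alpha^{-2})\le n^*\le C_s\,N^{2s-7/4}(N+\alpha^{-2}).$$
*For general $d$, the same holds with the upper bound multiplied by $\log(dN)$. For $s=1$, these statements hold with the rate $N^{5/4}$.*

*(b) For every $d$,*
$$\Big(\frac Ns\Big)^{2s}e^{-C(s+\log N)}\le\alpha^2n^*\le\Big(\frac Ns\Big)^{2s}e^{C(s+\log s\log N)}\log(2d).$$
*In particular, $\log(\alpha^2n^*)\sim2s\log(N/s)$ when $s\to\infty$, $N/s\to\infty$ and $\log\log(3d)=o(s\log(N/s))$.*

The proof is in Appendix D, and the estimators used there do not know $s$.

A single number state is thus identified from about $N^{5/4}$ observations, instead of $(2\eta-1)^{-2N}$, and nothing special happens at $\eta=1/2$. Additional modes do not change the leading exponent while $s\ll N$. For $s\ge N$, the hardest states are built from about $\log s/\log N$ fully occupied modes.

The lower bound in (b) and the term $e^{c\Psi}$ in Theorem 2.2 are proved on the photon numbers that survive the loss. They therefore hold for any measurement made after the loss.

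The results have limits. The constants in the two exponents of Theorem 2.2 do not match, and neither do the two powers of $v_{j,k}$ in Theorem 2.1. The procedure searches over supports, and we make no claim about its running time.

## 3. Examples

Table 1 applies the theorems, together with (2) and (4), to some familiar states. We report no numerical experiments.

**Table 1.** Sample size at fixed accuracy and efficiency.

| State | Parameters | Sample size |
|---|---|---|
| Unknown number state $\psi_a$, $a<N$ | $s=1$, $w=0$ | $\asymp N^{5/4}$ |
| Superposition of $s$ levels in $[N-\sqrt N,N)$ | $w=O(\log N)$ | $N^{O(s)}$ |
| $W$ state of $d$ modes | $s=d$, $N=2$, $w=\log\frac{\pi}{2\eta}$ | $d^{O(1)}$ |
| $d$ single-photon sources, at most $q$ of which fail at a time | $s\le(d+1)^q$, $N=2$, $w=0$ | $d^{O(q)}$ |
| NOON state of $M$ photons, unknown phase | $v_{j,k}\le\eta^M$ | at least $c\,\eta^{-M}$ |

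Only in the last line is the exponential cost due to the experiment rather than to the usual estimator.

## Appendix A. Proof of Proposition 2.1

We write $p_a=p_{a,a}$, $y_a=\sqrt{2\eta a}$ and $\langle y\rangle=1+|y|$. Lemmas 2 to 7 are in Appendix E.

### A.1. Proof of (i)

We first find an operator on test functions that multiplies their mean by the photon number. By (3), the Fourier transform of $p_b$ is $e^{-t^2/4}L_b(\eta t^2/2)$. Laguerre's equation shows that $l(t)=L_b(\eta t^2/2)$ satisfies $tl''+l'-\eta t^2l'=-2\eta b\,tl$. With $A=y+\frac12\partial_y$, Fourier inversion gives
$$(A^2p_b)'-Ap_b-\eta(Ap_b)''=2\eta b\,p_b'.$$
Let $F\in C_c^\infty(\mathbb R)$ have integral zero, and let $IF$ be its compactly supported primitive. Integrating against $-IF$, with $A^*=y-\frac12\partial_y$, we get
$$\int(\mathcal TF)\,p_b=2\eta b\int F\,p_b,\qquad\mathcal TF:=A^*(A^*F+\eta F'+IF).\tag{A.1}$$
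The operator $\mathcal T$ does not enlarge an interval containing the support. It lowers the number of vanishing moments by at most two.

Next we choose a test function at the edge of $p_a$. Take a smooth $\varphi_0\ge0$ of integral one, supported in $[-1,0]$. Take $\chi_0,\dots,\chi_{2s-1}\in C_c^\infty(1,2)$ biorthogonal to the monomials of degree less than $2s$. For $M\ge1$ let
$$\varphi_1(y)=\sum_{q<2s}\Big(\int x^q\varphi_0(x)\,dx\Big)M^{-q-1}\chi_q(y/M),\qquad F_0=(\varphi_0-\varphi_1)(\cdot-y_a).$$
Then $F_0$ has $2s$ vanishing moments, and $\|\varphi_1\|_1\le C_s$ uniformly in $M$. By Lemma 6, $p_a\ge c(1+a)^{-1/4}$ on $[y_a-1,y_a]$. By the second bound of Lemma 5, $p_a\le C(1+a)^{-1/4}e^{-M/4}$ on $[y_a+M,\infty)$. We can therefore fix $M=M(s,\eta)$ so that $\int F_0p_a\ge c(1+a)^{-1/4}$ for all $a$.

By (A.1), the function
$$F=\Big(\int F_0p_a\Big)^{-1}\prod_{b\in S\setminus\{a\}}\frac{\mathcal T-2\eta b}{2\eta(a-b)}\,F_0$$
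is an $S$-pattern function for $(a,a)$. It is supported in $K=[y_a-1,y_a+2M]$.

For $G$ supported in $K$, the function $(\mathcal T-2\eta b)G$ is $(y^2-2\eta b)G$ plus a fixed linear combination of $yG'$, $yIG$, $G''$ and $G$. Its $C^r$ norm is thus at most $C_{s,r}(|a-b|+\sqrt a)\|G\|_{C^{r+2}}$. Hence
$$\|F\|_\infty\le C_s(1+a)^{1/4}\prod_{b\in S\setminus\{a\}}\Big(1+\frac{\sqrt a}{|a-b|}\Big).$$
Finally, Lemma 5 with $q=0$ gives $\int_Kp_z\le C_s(1+a)^{-1/4}$ for every $z\in\mathbb N$. This proves (i), and the bound even holds for $\sup_{z\in\mathbb N}\int F^2p_z$. $\square$

### A.2. A splitting identity

We discard the modes outside $T$. If $j=k$, at most $s-1$ modes remain. Put $\delta=j-k$ and $g_z=p_{z+\delta,z}$. Say that $F$ *solves* a set $Z$ if $\int Fg_z=\mathbf 1\{z=k\}$ for all $z\in Z$. We must solve $\{z\in S:z+\delta\in S\}$.

We argue by induction on the number of modes, deleting the first coordinate of $z$, $k$ and $\delta$ at each step. The sets met on the way need not contain $k$. The empty set is solved by $0$. When no mode is left, a nonempty set is solved by $1$.

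In the first mode, write $a=k_1$, $g_b=p_{b+\delta_1,b}$ and $v_b=\|g_b\|_1$. Let $Z_b=\{z\in Z:z_1=b\}$. For $Z'\subset Z$, let $F[Z']$ denote a solution of the projection of $Z'$ on the other modes.

Divide the values $b\ne a$ with $Z_b\neq\emptyset$ into two sets $B$ and $E$, and put $Z^\circ=Z\setminus\bigcup_{b\in B}Z_b$. Suppose that

- $\int Wg_a=1$, and $\int Wg_b=0$ for $b\in B$;
- $\int U_bg_{b'}=\mathbf 1\{b=b'\}$ for $b,b'\in\{a\}\cup B\cup E$.

Then
$$F^\circ=W\otimes F[Z^\circ]-\sum_{b\in E}\Big(\int Wg_b\Big)\,U_b\otimes F[Z_b]\tag{A.2}$$
solves $Z$. Indeed, if $z_1=a$, only the first term contributes. If $z_1\in B$, no term does. If $z_1=b\in E$, the first term and the term of index $b$ cancel.

We put $R=8N^3/\eta$. The constants of Lemma 4 satisfy $V_q\le R^q$ for $q\ge1$.

### A.3. Proof of (ii)

Here $\delta=0$, and we may assume $k\in Z$, since otherwise $0$ solves $Z$.

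*First bound.* Use the norm $\sup_z(\int F^2p_{z,z})^{1/2}$, the supremum being over all configurations. It is multiplicative on tensor products. We show that $Z$ has a solution of squared norm at most $C_sN^{|Z|-3/4}$, with $F=1$ when $|Z|=1$.

Suppose that $Z$ has $r$ nonempty classes $Z_b$. By A.1, the $U_b$ can be taken of squared norm at most $C_sN^{r-3/4}$. There are three cases.

- If $|Z_a|=1$, use $U_a\otimes1$.
- If some $Z_b$ with $b\ne a$ has two or more elements, then $r+|Z_a|\le|Z|$. Use $U_a\otimes F[Z_a]$.
- Otherwise use (A.2) with $B=\emptyset$, $W=1$ and $F[Z_b]\in\{0,1\}$.

Each case preserves the exponent, and there are at most $s-1$ steps.

*Second bound.* Here we use sup-norms. Every $Z$ has a solution bounded by $R^{|Z|}$. To see this, assign each $z\ne k$ to a mode where it differs from $k$, and take the tensor product of the corresponding functions of Lemma 4.

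Let $\mu=\frac12\log(eN/s)$ and $s_0=1+(\log R)/\mu$. Since $\log(eN)\le2\mu(1+\log s)$, we have $s_0\le C\log s$. In (A.2) take $B=\{b\neq a:|Z_b|\ge s_0\}$, and for $b\in E$ use the solution just described. Take $W=1$ if $B=\emptyset$. By Lemma 4,
$$\|W\|_\infty\le R^{|B|}\le\exp\Big(\mu\sum_{b\in B}(|Z_b|-1)\Big),\qquad\|U_b\|_\infty\le N^{3/2}e^{Cs}e^{\mu r}.$$
As $\sum_{b\in B}(|Z_b|-1)+r\le|Z|$, it follows that
$$e^{-\mu|Z|}\|F^\circ\|_\infty\le e^{-\mu|Z^\circ|}\|F[Z^\circ]\|_\infty+sN^{3/2}e^{Cs}R^{s_0}.$$
After at most $s-1$ steps, we obtain a solution bounded by $e^{\mu s+C(s+\log s\log N)}$. $\square$

### A.4. Proof of (iii)

Let $L=\min(s,N)$ and $V=V_L$, so that $V_q\le V$ for $q\le L$. Let $\Gamma\ge2$ be the least number such that
$$Re^{-\Gamma/\sqrt L}\le\frac12,\qquad\zeta:=VL^{-(\Gamma-2)/2}\le\frac{\kappa}{8V^2}.\tag{A.3}$$
Both $\log V$ and $\log(1/\kappa)$ are at most $CL\log(eN/L)$, and $\log R\le C\log(eN/L)\log L$. Therefore $\Gamma\le CL\log(eN/L)/\log L$, that is, $\Gamma\log s\le C\Psi(s,N)$.

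Let $A_m=\{z_m:z\in S\}$, a set of at most $L$ levels. For a function of the remaining modes, put $\|F\|_*^2=\max\int F^2p_{z,z}$, the maximum being over $z\in\prod A_m$. We prove by induction that each $Z$ has a solution with
$$\|F\|_*\le|Z|^\Gamma\prod_{m:\,\delta_m\ne0}\frac{1+\kappa}{v_{j_m,k_m}}.\tag{A.4}$$
This gives (iii), because $(1+\kappa)^{2h}\le v_{j,k}^{-1/2}$ by (4).

Let $\Omega$ be the right side of (A.4) without the factor of the first mode. By induction, $\|F[Z']\|_*\le(|Z'|/|Z|)^\Gamma\,\Omega$. Put
$$\theta_b=\frac{|Z_b|}{|Z|},\qquad B=\{b\ne a:\theta_b>L^{-1/2}\},\qquad\theta=\sum_{b\in E}\theta_b .$$

Lemma 4 provides $U_b$ with $\|U_b\|_\infty\le V/v_b$. When $\delta_1=0$ we apply it to the whole of $A_1$, so that $\int U_ap_b\in\{0,1\}$ for every $b\in A_1$. If $B\neq\emptyset$, the lemma also provides $W$ with $\|W\|_\infty\le\min(R^{|B|},V)/v_a$. If $B=\emptyset$, take $W=\operatorname{sign}(g_a)/v_a$.

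Since $|\int Wg_b|\le\|W\|_\infty v_b$, the visibilities $v_b$ cancel in (A.2). The sum over $E$ there has norm at most
$$\|W\|_\infty V\sum_{b\in E}\theta_b^\Gamma\,\Omega\le\|W\|_\infty\,\zeta\,\theta^2\,\Omega.\tag{A.5}$$

*Case 1: $B\ne\emptyset$.* We have $(|Z^\circ|/|Z|)^\Gamma\le e^{-\Gamma|B|/\sqrt L}$. By (A.3) and (A.5),
$$\|F^\circ\|_*\le(2^{-|B|}+V\zeta)\,\Omega/v_a\le\Omega/v_a .$$

*Case 2: $B=\emptyset$ and $\delta_1\ne0$.* Here $\|F^\circ\|_*\le(1+\zeta)\Omega/v_a\le(1+\kappa)\Omega/v_a$.

*Case 3: $B=\emptyset$ and $\delta_1=0$.* Now $W=1$ and $v_a=1$, and (A.4) allows no loss at all. The function $U_a\otimes F[Z_a]$ also solves $Z$, so we may take
$$F=(1-t)F^\circ+t\,U_a\otimes F[Z_a],\qquad t=\frac{\theta}{2V^2}\le\frac12 .$$
We have $\|F[Z_a]\|_*\le(1-\theta)\Omega$. When the square below is expanded, the cross term involves only the mean of $U_a$, which is $0$ or $1$. Hence
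$$\begin{aligned}\big\|(1-t)\,1\otimes F[Z]+t\,U_a\otimes F[Z_a]\big\|_*^2&\le\big[(1-t)^2+2t(1-t)(1-\theta)+t^2V^2\big]\Omega^2\\&\le(1-t\theta+t^2V^2)\,\Omega^2=\Big(1-\frac{\theta^2}{4V^2}\Big)\Omega^2 .\end{aligned}$$
Adding (A.5), we get $\|F\|_*\le\big(1-\theta^2/(8V^2)+\zeta\theta^2\big)\Omega\le\Omega$. $\square$

## Appendix B. Proof of Theorem 2.1

**Lemma 1.** *A state $\rho$ supported in $J(N)$ is admissible with probability at least $1-\varepsilon$. On this event, every admissible $\nu$ satisfies $|\nu_{j,k}-\rho_{j,k}|\le2t_{S,j,k}$ for $j,k\in S=\operatorname{supp}\nu\cup\operatorname{supp}\rho$.*

*Proof.* Fix $(S,j,k)$ with $S\supset\operatorname{supp}\rho$. If $n_u>n$, the constraint holds by (6).

Otherwise each block has at least $n/(2n_u)$ observations. By (6) and Chebyshev's inequality, the real part of a block mean deviates by more than $\sigma_{S,j,k}\sqrt{8n_u/n}$ with probability at most $1/4$, and likewise for the imaginary part. By Hoeffding's inequality, the constraint fails with probability at most $2e^{-n_u/8}\le2\varepsilon(16dN)^{-u^2}$.

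This event depends only on $(T,S_T,j_T,k_T)$. For given $|S|$ and $h$, there are at most $(d+1)^uN^{u^2}u^2\le(4dN)^{u^2}$ such tuples. The total failure probability is thus at most $2\varepsilon\sum_{u\ge1}u4^{-u^2}\le\varepsilon$. The second claim is the triangle inequality. $\square$

By (4), $1+h\le\kappa^{-1}e^{\kappa h}\le\kappa^{-1}v_{j,k}^{-1/4}$. From (5) one checks that
$$\Psi(s,N)\ge\max(\log s,\log N),\qquad\Psi(2s,N)\le4\Psi(s,N).$$
Hence (7) and Proposition 2.1(iii) give
$$2t_{S,j,k}\le\tau_{j,k}\quad\text{whenever }|S|\le2s.\tag{B.1}$$

On the event of Lemma 1, the support of $\hat\rho$ has at most $s$ elements, and the first claim follows. For the second we argue as in [6]. The number $\tilde\rho_{j,k}$ is the projection of $0$ on the disc of centre $\hat\rho_{j,k}$ and radius $\tau_{j,k}$, and this disc contains $\rho_{j,k}$. So $|\tilde\rho_{j,k}-\rho_{j,k}|\le\min(2\tau_{j,k},|\rho_{j,k}|)$.

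For the converse, put
$$\rho_0=\tfrac12\big(|\psi_j\rangle\langle\psi_j|+|\psi_k\rangle\langle\psi_k|\big),\qquad\Delta=\tfrac12\big(|\psi_j\rangle\langle\psi_k|+|\psi_k\rangle\langle\psi_j|\big).\tag{B.2}$$
Then $\|p_\Delta\|_1\le v_{j,k}$, and the states $\rho_0\pm4\alpha\Delta$ have $(j,k)$ entries $\pm2\alpha$. Lemma 2 concludes. $\square$

## Appendix C. Proof of Theorem 2.2

*Upper bound.* Take $\varepsilon=1/4$ and put $H=\Psi(s,N)+w$. On the event of Lemma 1, $\check\rho\in\mathcal R_d(s',N,w')$ with $\Psi(s',N)+w'\le H$. The union $S$ of the two supports has at most $2\max(s,s')\le2e^H$ elements.

The entries with $v_{j,k}<e^{-H}$ vanish in both matrices. By (B.1), applied with $\max(s,s')$ in place of $s$, the other entries differ by at most $e^{CH}\sqrt{\log(2d)/n}$. The trace norm of the difference is at most $|S|^2$ times this quantity.

*Lower bound.* We prove three bounds, whose maximum gives the claim.

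*a) The term $\Psi$.* Let $L=\min(s,N)$. Identify a diagonal matrix of one mode with its generating polynomial, and let
$$\Delta_1(z)=z^{N-L}\Big(\frac{1-z}2\Big)^{L-1}.$$
It has $L$ nonzero coefficients, trace zero and trace norm one. By (2), $\|p_{\Delta_1}\|_1$ is at most the $\ell_1$ norm of the coefficients of $\Delta_1(1-\eta+\eta z)$. This norm is submultiplicative.

Let $r=\lfloor(N-L)/(L-1)\rfloor$, so that $r+1\ge N/(2L)$. By unimodality, the norm of $\frac12(1-z)(1-\eta+\eta z)^r$ is the largest binomial probability, which is at most $\min(1,C/\sqrt{r+1})$. Hence
$$\|p_{\Delta_1}\|_1\le\min\big(\eta,\,C\sqrt{L/N}\big)^{L-1}\le(eN/L)^{-cL}.$$

Let $q=\lfloor\log s/\log L\rfloor$, so that $1\le q\le d$. Take $\Delta=\Delta_1^{\otimes q}$ and $\rho_0=|\Delta|$, with the other modes in the vacuum. Then $\|p_\Delta\|_1\le e^{-c\Psi(s,N)}$. The states $\rho_0\pm2\alpha\Delta$ have $L^q\le s$ atoms and are at distance $4\alpha$. Lemma 2 gives $n^*\ge c\,\alpha^{-2}e^{c\Psi(s,N)}$.

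*b) The term $w$.* By (2), $v_{0,1}=\sqrt{2\eta/\pi}\le e^{-1/5}$. Let $h=\lfloor w/\log(1/v_{0,1})\rfloor$, so that $h\le d$. If $h=0$, then $e^w\le C$ and a) suffices.

Otherwise take $j=0$, and let $k$ have one photon in each of the first $h$ modes. Then $e^{-w}\le v_{j,k}\le Ce^{-w}$. With the matrices (B.2), the states $\rho_0\pm2\alpha\Delta$ belong to the class, and Lemma 2 gives $n^*\ge c\,\alpha^{-2}e^w$.

*c) The term $\log d$.* We may assume $d\ge4$. Let $\rho_m$ be the mixture of the vacuum, with weight $1-2\alpha$, and of one photon in mode $m$. These $d$ states are at mutual distance $4\alpha$. Since $p_1/p_0=1+\eta(2y^2-1)$, the $\chi^2$ divergence of each of their laws from that of the vacuum is at most $8\alpha^2$. Fano's inequality gives $8n^*\alpha^2\ge\frac34\log d-\log2\ge\frac14\log d$. $\square$

## Appendix D. Proof of Theorem 2.3

*Upper bounds.* Use the diagonal of $\hat\rho$, with $\varepsilon=1/4$. On the event of Lemma 1, the union $S$ of the two supports has at most $2s$ elements, and the error is at most $4s\max_{j\in S}t_{S,j,j}$. Part (b) follows from the second bound of Proposition 2.1(ii), applied with $2s$.

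For (a), the first bound gives $t_{S,j,j}^2\le C_sN^{|S|-3/4}\log(dN)/n$. If $|S|=2s$, the supports are disjoint and the error equals $2$. This is impossible once $n\ge C_sN^{2s-3/4}\log(dN)$. So $|S|\le2s-1$, and the error is at most $\alpha$ once $n\ge C_sN^{2s-7/4}\alpha^{-2}\log(dN)$. For $s=1$, the error is zero as soon as $|S|=1$.

To remove the logarithm when $d=1$, we modify the constraints. Keep only the diagonal ones, and use empirical means. For $|S|=q$, use the threshold $t_q$ given by
$$t_q^2=10^{q+1}C_qN^{q-3/4}/n,$$
where $C_q$ is the constant of Proposition 2.1(i) and $C_1=1$. By Chebyshev's inequality, $\rho$ violates the constraint $(S,a,a)$ with probability at most
$$10^{-q-1}\prod_{b\in S\setminus\{a\}}\Big(\frac1N+\frac1{(a-b)^2}\Big).$$
Each factor has sum at most $5$, whether it is summed over $a$ or over $b$. All the relevant sets $S$ contain a fixed level $b_0$ of the support of $\rho$. Separating the cases $a=b_0$ and $a\ne b_0$, the sum of the products over $(S,a)$ is at most $2\cdot5^{q-1}$. Summing over $q$, we see that $\rho$ is admissible with probability at least $3/4$. We conclude as before.

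*Lower bounds.* We put all modes but one in the vacuum. Let $a=N-1$ and $1\le q\le a$. Let $\nu^+_q$ and $\nu^-_q$ be the diagonal states giving weight $2^{1-q}\binom qr$ to the level $a-r$, for even and odd $r$ respectively. Their densities differ by $2^{1-q}\nabla^qp_a$, where $\nabla p_a=p_a-p_{a-1}$.

For $q=2s-1$, both states have $s$ atoms and they are at distance $2$. The density of $\nu_q^+$ is at least $2^{1-q}p_a$. Lemmas 2 and 7 give $n^*\ge c_sN^{2s-3/4}$.

For $q=2s-2$ and $s\geq2$, consider the states
$$(1-2\alpha)|\psi_a\rangle\langle\psi_a|+2\alpha\,\nu_q^\pm .$$
Both have $s$ atoms, and they are at distance $4\alpha$. Their densities are at least $p_a/2$, so their $\chi^2$ divergence is at most $8\alpha^2\int(\nabla^qp_a)^2/p_a$. The second bound of Lemma 7 gives $n^*\ge c_s\alpha^{-2}N^{2s-7/4}$, which completes (a). The first bound, together with $\binom{N-1}{2s-2}\ge(N/2s)^{2s-2}$, gives (b). $\square$

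## Appendix E. Technical lemmas

For a matrix $\Delta$, the function $p_\Delta$ is defined by (1). Its integrals are taken with respect to $dy$ and the uniform law of $\phi$.

**Lemma 2.** *If a test based on $n$ observations distinguishes two densities $p_+$ and $p_-$ with both errors at most $1/4$, then $n\ge1/(2\chi^2)$, where $\chi^2=\int(p_+-p_-)^2/p_+$. If $\rho_0\pm\Delta$ are states and $0<t\le1/2$, then for the pair $\rho_0\pm t\Delta$ we have $\chi^2\le8t^2\|p_\Delta\|_1$.*

*Proof.* The first claim follows from Pinsker's inequality, as the Kullback divergence is at most $\chi^2$. For the second, use $|p_\Delta|\le p_{\rho_0}\le2p_+$. $\square$

**Lemma 3.** *Let $0\le\delta<N$. For $x\in\mathbb R^{N-\delta}$ put $Px=\sum_{a<N-\delta}x(a)\psi_{a+\delta}\psi_a$. Then*
$$\|Px\|_1\le\|x\|_1\le4N^{3/2}\|Px\|_1 .$$
*Moreover, (4) holds.*

*Proof.* The first inequality follows from $\int|\psi_{a+\delta}\psi_a|\le1$. By (3) and orthonormality, $|x(a)|\le\|Px\|_1\|\ell_a^\delta\|_1$. The three-term recurrence gives
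$$\|u\ell_a^\delta\|_2^2=(2a+\delta+1)^2+(a+1)(a+\delta+1)+a(a+\delta)\le6N^2 .$$
So $\|\ell^\delta_a\|_1\le\|(N+u)\ell^\delta_a\|_2\,\|(N+u)^{-1}\|_2\le4\sqrt N$, which proves the second inequality.

Let $a=b+\delta>b$. By (2), $v_{a,b}$ lies between $Q/(4N^{3/2})$ and $Q=\sum_l\sqrt{\beta_a(l)\beta_b(l)}$. For $z>0$, the Cauchy–Schwarz inequality gives
$$Q^2\le\sum_l\beta_a(l)z^l\sum_l\beta_b(l)z^{-l}\le e^{(1-\eta)(a(z-1)+b(1/z-1))}.$$
Letting $z\to\sqrt{b/a}$, we get $Q\le e^{-(1-\eta)(\sqrt a-\sqrt b)^2/2}$.

In the other direction, $\beta_b(l)/\beta_a(l)=\prod_{r=1}^\delta\frac{b-l+r}{\eta(b+r)}$. Jensen's inequality, used twice, gives
$$-2\log Q\le\sum_{r=1}^\delta\log\frac{\eta b+r}{\eta(b+r)}\le\frac{4\gamma\delta^2}a\le16\gamma(\sqrt a-\sqrt b)^2 .$$
To obtain (4), multiply over the modes and note that $D\ge h/(4N)$. $\square$

**Lemma 4.** *Let $\delta\in\mathbb Z$, let $A$ be a set of $q+1$ levels $b$ with $b,b+\delta\in\{0,\dots,N-1\}$, and let $a\in A$. There is a function $U$ with $\int Up_{b+\delta,b}=\mathbf 1\{b=a\}$ for $b\in A$, and*
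$$\|U\|_\infty\le\frac{V_q}{v_{a+\delta,a}},\qquad V_q:=4N^{3/2}\frac{(2N/\eta)^q}{q!}.$$
*If $\delta=0$ and $q<s\le N$, there is also such a function with $\|U\|_\infty\le N^{3/2}e^{Cs}(N/s)^{q/2}$.*

*Proof.* By symmetry, assume $\delta\ge0$. By (2), $p_{b+\delta,b}=Px_b$ with $x_b(l)=\sqrt{\beta_{b+\delta}(b-l)\beta_b(b-l)}$. With the convention $x(N-\delta)=0$, define
$$(\mathcal Nx)(l)=l\,x(l)+4\gamma\sqrt{(l+1)(l+\delta+1)}\;x(l+1).$$
Computing the ratio $x_b(l+1)/x_b(l)$ shows that $\mathcal Nx_b=bx_b$. Also, $\mathcal N-b$ has norm at most $N(1+4\gamma)=N/\eta$ on $\ell_1$.

The $r$-th nearest neighbour of $a$ in $A$ is at distance at least $r/2$, so $\prod_{b\ne a}|a-b|\ge q!/2^q$. Apply $\prod_{b\ne a}(\mathcal N-b)$ to a combination $\sum_{b\in A}c_bx_b$. Lemma 3 then gives
$$|c_a|\,v_{a+\delta,a}\le V_q\,\Big\|\sum_{b\in A}c_b\,p_{b+\delta,b}\Big\|_1 .$$
The Hahn–Banach theorem yields $U$.

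For the second claim, let $\theta=\sqrt{s/N}$ and $\vartheta=\theta/(s+1)$. Write $\operatorname{sinc}x=\sin(x)/x$, and put
$$M(x)=\operatorname{sinc}^{s+1}\big(\vartheta(x-a)\big)\prod_{b\in A\setminus\{a\}}\Big(1+\frac{x-a}{a-b}\Big).$$
Then $M(b)=\mathbf 1\{b=a\}$ on $A$, and $M$ is entire of exponential type $\theta$. Pairing each linear factor with one sinc factor, we get for real $x$
$$|M(x)|\le\operatorname{sinc}^2\big(\vartheta(x-a)\big)\prod_{r=1}^q\frac3{\vartheta r}\le e^{3(s+1)}\theta^{-q}\operatorname{sinc}^2\big(\vartheta(x-a)\big).$$
By the Paley–Wiener theorem, $M(x)=\int_{-\theta}^\theta\hat M(t)e^{itx}dt$ with $\int|\hat M|\le e^{Cs}\theta^{-q}$. Define
$$f(l)=\operatorname{Re}\int_{-\theta}^\theta\hat M(t)\Big(1+\frac{e^{it}-1}\eta\Big)^l dt .$$
Its mean is $M(b)$ when $l$ is binomial with parameters $(b,\eta)$. Since $|1+(e^{it}-1)/\eta|^2\le1+t^2/\eta^2$ and $N\theta^2=s$, we have $|f(l)|\le e^{Cs}\theta^{-q}$ for $l<N$.

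By Lemma 3 and the Hahn–Banach theorem, there is a function $U$ with $\int U\psi_l^2=f(l)$ for $l<N$ and $\|U\|_\infty\le4N^{3/2}\max_{l<N}|f(l)|$. By (2), it has the required means. $\square$

**Lemma 5.** *Let $0\le q\le a$, $y\in\mathbb R$ and $\lambda=a-y^2/(2\eta)$. Then*
$$|\nabla^qp_a(y)|\le C_q\langle y\rangle^{-1/2}\big(\langle y\rangle+|\lambda|\big)^{-q},\qquad p_a(y)\le C\langle y\rangle^{-1/2}e^{\lambda/\langle y\rangle}.$$

*Proof.* Put $\eta'=2\eta-1\in(-1,1)$. The generating function of the Laguerre polynomials and Fourier inversion give, for $|z|<1$,
$$\sum_ap_a(y)z^a=\big(\pi(1-z)(1+\eta'z)\big)^{-1/2}\exp\Big(-y^2\frac{1-z}{1+\eta'z}\Big).$$
This is bounded by $C|1-z|^{-1/2}$, so Cauchy's formula applies on the unit circle. Thus $\nabla^qp_a(y)=\frac1{2\pi}\int_{-\pi}^\pi e^{-i\lambda\theta}H(\theta)\,d\theta$, where
$$H(\theta)=\frac{(1-e^{i\theta})^{q-1/2}}{\sqrt{\pi(1+\eta'e^{i\theta})}}\,e^{-y^2\chi(\theta)},\qquad\chi(\theta)=\frac{1-e^{i\theta}}{1+\eta'e^{i\theta}}+\frac{i\theta}{2\eta}.$$
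We have $\chi(0)=\chi'(0)=0$, and
$$\operatorname{Re}\chi(\theta)=\frac{(1-\eta')(1-\cos\theta)}{|1+\eta'e^{i\theta}|^2}\ge c\theta^2 .$$
So the $r$-th derivative of $e^{-y^2\chi}$ is at most $C_r\langle y\rangle^re^{-cy^2\theta^2}$ in modulus. By Leibniz's rule, $\int|H^{(r)}|\le C_q\langle y\rangle^{r-q-1/2}$ for $r\le q$.

The first bound follows from the case $r=0$ and from $q$ integrations by parts. There are no boundary terms, since $e^{-i\lambda\theta}H^{(r)}(\theta)$ is periodic and absolutely continuous for $r<q$.

For the second bound, take $q=0$ and integrate on the circle $|z|=e^{-t}$, with $t=1/\langle y\rangle$. This replaces $\theta$ by $\theta+it$ and produces the factor $e^{\lambda t}$. It remains to use $\operatorname{Re}\chi(\theta+it)\ge c\theta^2-Ct^2$ and $|1-z|\ge c|\theta|$. $\square$

**Lemma 6.** *For $|y|\le\max(y_a,1)$,*
$$p_a(y)\ge c(1+a)^{-1/4}(2+y_a-|y|)^{-1/2}.$$
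*For $y>0$,*
$$\int_{|x|\ge y}\psi_a^2\le\frac Cy\Big((2a+1-y^2)_++\sqrt{2a+1}\Big)^{1/2}.$$

*Proof.* We use the Liouville–Green transformation [19]. Let $x_a=\sqrt{2a+1}$ and $\omega=(x_a^2-x^2)^{1/2}$, so that $\psi_a''+\omega^2\psi_a=0$. On $|x|\le x_a-1$, regard $f=\omega^{1/2}\psi_a$ as a function of $\vartheta=\int_0^x\omega$. Then
$$f_{\vartheta\vartheta}+(1+\epsilon)f=0,\qquad\epsilon=\omega^{-3/2}(\omega^{-1/2})'',\qquad\int|\epsilon|\,d\vartheta\le2x_a^2\int\omega^{-5}dx\le Cx_a^{-1/2}.$$
At the origin, $f^2+f_\vartheta^2\to2/\pi$ as $a\to\infty$, by Stirling's formula. Gronwall's lemma now gives, uniformly on $|x|\le x_a-1$,
$$\psi_a^2=\frac2{\pi\omega}\Big(\cos^2\big(\vartheta-\tfrac{a\pi}2\big)+o(1)\Big),\qquad\psi_a'^2+\omega^2\psi_a^2\le C\omega.\tag{E.1}$$

For bounded $a$, the first claim holds because $p_a$ is positive and continuous. For large $a$ and $0\le y\le y_a$, we have $p_a(y)\ge c\int_K\psi_a^2$ with $K=[y/\sqrt\eta-2,\,y/\sqrt\eta-1]$. On $K$,
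$$x_a^{1/2}\le\omega\le Ca^{1/4}(2+y_a-y)^{1/2}.$$
Since $\vartheta'=\omega$ is large and piecewise monotone, the integral over $K$ of the squared cosine tends to $1/2$. The first claim follows from (E.1).

The derivative of $\psi_a'^2+(x_a^2-x^2)\psi_a^2$ is $-2x\psi_a^2$. With $x_0=\min(y,x_a-1)$, this and (E.1) give
$$y\int_{|x|\ge y}\psi_a^2\le\int_{x_0}^\infty2x\,\psi_a^2\,dx\le C\omega(x_0),$$
which is the second claim. $\square$

**Lemma 7.** *For $1\le q\le a$,*
$$\int\frac{(\nabla^qp_a)^2}{p_a}\le\min\Big\{(4\gamma)^{-q}\binom aq^{-1},\ C_q\,a^{-q-1/4}\Big\}.$$

*Proof.* By (2), $\nabla^qp_a=\sum_l\beta_a(l)K(l)\psi_{a-l}^2$, where
$$K(l)=\sum_r(-1)^r\binom qr\frac{\beta_{a-r}(l-r)}{\beta_a(l)}={}_2F_1\Big(-q,-l;-a;\frac1{1-\eta}\Big)$$
is the Krawtchouk polynomial of degree $q$ for $\beta_a$. Its norm and its three-term recurrence [20, §9.11] give
$$\sum_l\beta_a(l)K(l)^2=(4\gamma)^{-q}\binom aq^{-1},\qquad\sum_l\beta_a(l)K(l)^2\Big(1+\frac{(l-(1-\eta)a)^2}a\Big)\le C_q\,a^{-q}.\tag{E.2}$$
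By the Cauchy–Schwarz inequality,
$$\frac{(\nabla^qp_a)^2}{p_a}\le\sum_l\beta_a(l)K(l)^2\psi^2_{a-l}.\tag{E.3}$$
Integrating proves the first bound.

For the second bound we split the integral at $|y|=y_a$. By Lemma 6,
$$\int_{|x|\ge y_a}\psi_{a-l}^2\le Ca^{-1/4}\Big(1+\frac{(l-(1-\eta)a)^2}a\Big).$$
By (E.2) and (E.3), the region $|y|\ge y_a$ therefore contributes at most $C_qa^{-q-1/4}$.

For $|y|\le y_a$, put $r=y_a-|y|$. In Lemma 5 we then have $\langle y\rangle+|\lambda|\ge c\sqrt a\,(1+r)$. By Lemmas 5 and 6, this region contributes at most
$$C_q\,a^{-q+1/4}\int_{|y|\le y_a}\langle y\rangle^{-1}(1+r)^{-3/2}dy\le C_q\,a^{-q-1/4}.\qquad\square$$

## References

[1] U. Leonhardt. *Measuring the Quantum State of Light*. Cambridge University Press, 1997.

[2] L. Artiles, R. Gill and M. Guţă. An invitation to quantum tomography. *J. R. Stat. Soc. B* 67, 2005.

[3] C. Butucea, M. Guţă and L. Artiles. Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* 35, 2007.

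[4] K. Lounici, K. Meziani and G. Peyré. Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. arXiv:1506.06941.

[5] J.-M. Aubry, C. Butucea and K. Meziani. State estimation in quantum homodyne tomography with noisy data. *Inverse Problems* 25, 2009.

[6] P. Alquier, K. Meziani and G. Peyré. Adaptive estimation of the density matrix in quantum homodyne tomography with noisy data. arXiv:1301.7644.

[7] D. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23, 1992.

[8] L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

[9] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[10] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[11] A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

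[12] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.

[13] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*, 2015.

[14] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

[15] K. He, M. Yuan, Y. Wong, S. Chakram, A. Seif, L. Jiang and D. I. Schuster. Efficient multimode Wigner tomography. arXiv:2309.10145.

[16] Y. Wong, M. Yuan, K. He, S. Chakram, A. Seif, D. I. Schuster and L. Jiang. Efficient quantum tomography of a polynomial subspace. arXiv:2503.00255.

[17] A. Sen. Learning sparse quantum states. arXiv:2609.12219.

[18] G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19, 2019.

[19] F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

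[20] R. Koekoek, P. Lesky and R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.
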